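# Model Checking Timed Multi-Agent Systems in Time Quasi-Polynomial in the Best Variable Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable abstraction can shrink the model of a timed multi-agent system by orders of magnitude, but the choice of variables is usually left to a domain expert. We determine how much that advice is worth. We give a deterministic model checker for universal TCTL that receives no advice. If some abstraction of size $S$ proves the formula by removing data variables, the checker proves it in time $N^{O(\log S)}$, where $N$ is the input length. Here $S$ bounds the abstract region graph and the local domain tables, abstractions retain clocks and locations, and data guards and updates are given as partial assignments to bits. The time is polynomial in $N$ and $S$ if the abstraction's tables have bounded VC dimension, however many variables it retains. Against abstractions that also merge variables by arbitrary functions, the time is $N^{O(\log^2 S)}$. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. The checker computes with low-degree polynomials and never finds the abstraction. In fact, choosing variables to remove that come within any quasi-polynomial bound of the optimum is NP-hard, even on inputs that the checker verifies in polynomial time.

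## 1 Introduction

The state space of a multi-agent system (MAS) grows exponentially with its description, yet a given property often depends on a small part of the state. *Variable abstraction* [18] exploits this by removing or merging variables in the agents' specifications. Kim, Jamroga, Penczek and Petrucci [20] extended the method to continuous time and proved it sound for TACTL, the universal fragment of Timed Computation Tree Logic.

Their experiments show that the outcome depends on the variables chosen. One choice saved up to two orders of magnitude, and another saved nothing. They attribute success to a semantic kind of independence between variables, report no easy way to detect it, and recommend consulting a domain expert. This raises a basic question: *if some choice of variables gives a small conclusive model, can the property be verified quickly without knowing that choice?*

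Trying all choices does not answer it. A small abstraction may retain half of the $n$ state bits, for instance when it follows a token among many agents, so there are exponentially many candidates.

We answer the question with matching upper and lower bounds. Let $N$ be the length of the input, with data guards and updates in the ground form of Definition 2.1. Let $S$ bound the region graph and the local domain tables of an unknown conclusive abstraction. As in [20], abstractions retain all clocks and locations.

- **The advice is worth at most a quasi-polynomial factor** (Theorem 4.1). One algorithm verifies the formula in time $N^{O(\log S)}$ if the abstraction removes variables, and in time $N^{O(\log^2 S)}$ if it also merges them. For removal, the finer bound is $(NS)^{O(1)}n^{O(k)}$. The parameter $k$ is a VC dimension: the largest number of bits that vary independently in one table of the abstraction.
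- **These exponents are optimal** up to constant factors, for algorithms of any kind, under the Exponential Time Hypothesis (Theorem 5.1).
- **The variables themselves are hard to find** (Theorem 5.2). For every $\varepsilon>0$, it is NP-hard to tell whether a conclusive choice of removed variables can leave $O(N)$ states or must leave more than $2^{2^{(\log N)^{1-\varepsilon}}}$.

The algorithm describes sets of states by polynomial equations of low degree over $\mathbb F_2$. We show that linear algebra on such equations carries out joins and projections of all tables of small VC dimension at once. It therefore reproduces the proof given by every small abstraction without identifying any of them.

**Related Work.** Hiding variables goes back to localization reduction [21]. Automatic selection has been based on counterexamples [7], also for timed automata [11], on proofs [24], and on repeated runs of the analysis [23]. To our knowledge, none of these methods has a quasi-polynomial time bound in the number of states of the best abstraction. Hardness results are known for optimal refinement steps [7] and for avoiding spurious states [27].

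Invariant inference is the closest line of work with guarantees. Houdini [16] finds the strongest invariant made of clauses of a given width, but even "some agent holds the token" is a clause of linear width. Inferring general invariants of polynomial length is $\Sigma_2^P$-complete and needs exponentially many Hoare queries [15]; see also [22]. Our result identifies a class of proofs, covering liveness and branching time, for which that barrier disappears.

The tools have a longer history. Our algorithm is an abstract interpretation [10] over a Boolean version of Colón's pseudo ideals [9], which extend Karr's linear invariants [19]. Its closure operation is degree-bounded polynomial calculus [8]. Equations over $\mathbb F_2$ have also been used to prove planning tasks unsolvable [6]. The link between VC dimension and interpolation is classical [25], and Lemma 4.3 uses Yannakakis's semijoin reduction [26]. What is new is the comparison of this domain with all variable abstractions, together with the lower bounds. The gap between finding a proof and matching its power parallels weak automatability in proof complexity [3].

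## 2 Real-Time MAS and Their Abstractions

### 2.1 Graphs, Models, and Logic

A *timed MAS (TMAS) graph* [20] is a network of timed automata with finite-domain variables and binary handshakes. The locations of its *combined graph* are tuples of agent locations. Each combined edge comes from one local edge or one synchronising pair. We never build the combined graph in full, but the edges leaving a given location can be listed in polynomial time.

The variables are encoded by $n\ge2$ bits, with initial value $x_0\in\{0,1\}^n$. For a partial assignment $a$, we write $x\models a$ if $x$ extends $a$, and $x[a]$ for $x$ overwritten by $a$.

**Definition 2.1 (Ground form).** A TMAS graph is in *ground form* if the data part of each local edge and each synchronising pair is given as a list of pairs $(a,b)$ of partial assignments. Such a pair allows a step from $x$ to $x[b]$ when $x\models a$. We treat each pair as a separate edge.

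A step that reads $w$ bits needs at most $2^w$ pairs. A conjunction of literals followed by constant assignments needs one. We let $N$ be the total length of the ground form and the formula, with clock constants in binary.

The *model* $M$ has states $(l,x,\upsilon)$, where the clock valuation $\upsilon$ satisfies the invariant of location $l$. It has the usual delay and action transitions. A *path* alternates delays $\tau_0,\tau_1,\ldots$ with actions, and $\sum_i\tau_i=\infty$. Its *positions* are the pairs $(i,\tau)$ with $0\le\tau\le\tau_i$, ordered lexicographically.

TACTL formulas are given by

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf A(\varphi\,\mathsf U_I\,\varphi)\mid \mathsf A(\varphi\,\mathsf R_I\,\varphi).$$

Here $p$ is a bit, an agent location or $\top$, and $I$ is an interval with integer or infinite bounds. A path satisfies $\varphi_1\mathsf U_I\varphi_2$ if $\varphi_2$ holds at a position whose time lies in $I$, and $\varphi_1$ holds at all strictly earlier positions. Release $\mathsf R_I$ is the dual of $\mathsf U_I$, and $\mathsf{AG}\varphi$ abbreviates $\mathsf A(\neg\top\,\mathsf R_{[0,\infty)}\varphi)$.

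### 2.2 Variable Abstractions

A *table* with columns $V$ is a set $T\subseteq\{0,1\}^V$. We write $T|_U$ for its projection on $U$. The *join* $A\bowtie B$ consists of all unions of compatible rows of $A$ and $B$.

The *VC dimension* $\mathrm{vc}(T)$ is the largest size of a set $U$ with $T|_U=\{0,1\}^U$, and $\mathrm{vc}(\varnothing)=0$. It does not increase under subsets or projections. Moreover, $\mathrm{vc}(A\times B)\le\mathrm{vc}(A)+\mathrm{vc}(B)$, and $\mathrm{vc}(T)\le\log_2|T|$ for nonempty $T$.

**Definition 2.2 (Abstraction).** An *abstraction* $\mathcal A$ consists of the following.

1. A partition of the bits into *blocks* $B_1,\ldots,B_m$.
2. For each location $l$, *local domain tables* $D_{l,j}\subseteq\{0,1\}^{B_j}$. Their products $D_l=\prod_jD_{l,j}$ must be *inductive*: $x_0\in D_{l_0}$, and for each edge $(a,b)$ from $l$ to $l'$, if $x\in D_l$ and $x\models a$, then $x[b]\in D_{l'}$.
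3. For each location $l$, a finite list $\alpha_l$ of *observables*. An observable is a Boolean function of the bits of one block. Every bit that occurs in the formula is an observable at every location.

The *abstract model* $M^{\mathcal A}$ has states $(l,r,\upsilon)$ with $r\in\alpha_l(D_l)$, and the same delays as $M$. Every action transition $(l,x,\upsilon)\to(l',x',\upsilon')$ with $x\in D_l$ induces a transition

$$(l,\alpha_l(x),\upsilon)\to(l',\alpha_{l'}(x'),\upsilon').$$

We call $\mathcal A$ *conclusive* if $M^{\mathcal A}\models\varphi$. It is a *removal abstraction* if all its observables are single bits.

The dependence of $\alpha_l$ on $l$ expresses the scopes of [20]. The local domains computed there are inductive, and an unanalysed bit forms a block with table $\{0,1\}$. General observables express merges in a strong sense, since the merged value restricts the choice of $x$.

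An implementation may produce additional transitions, as [20] does by uniting domains over the locations of other agents. Extra transitions can only add reachable states and falsify universal formulas. Our upper bounds therefore apply to such coarser models too.

### 2.3 Control Systems

We separate the data from the locations and clocks.

**Definition 2.3 (Control system, size, width).** A *control system* has a finite set $C$ of control states, an initial one $c_0$, and *moves* $e=(c,\sigma,a,b,c')$ with labels $\sigma$. Its states are pairs $(c,x)$, starting from $(c_0,x_0)$. The move $e$ leads from $(c,x)$ to $(c',x[b])$ if $x\models a$.

Definition 2.2 applies with control states in place of locations. The *abstract graph* is the reachable part of the resulting system. Let $R_c$ be the table of all $r$ such that $(c,r)$ is one of its nodes.

- The *size* $S\ge2$ is the least bound on the number of nodes and on all $|D_{c,j}|$.
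- The *width* $k\ge1$ is the least bound on all $\mathrm{vc}(R_c)$ and $\mathrm{vc}(D_{c,j})$.

Thus $k\le\log_2S$.

*Fixpoint formulas* have the syntax below and the standard semantics. Here $\Gamma$ is a set of control states with a polynomial-time membership test.

$$\psi::=\Gamma\mid (x_i=v)\mid Y\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle\sigma\rangle\psi\mid\mu Y.\psi\mid\nu Y.\psi .$$

**The region system.** Add two fresh clocks $z$ and $h$. Take the regions [2] for the constants of the input and the constant $1$, refined by any diagonal constraints of the graph. A control state is a location with a region satisfying its invariant. There are four kinds of moves:

- $\mathit{act}$ takes an edge, respecting its clock guard, resets and target invariant;
- $\mathit{succ}$ passes to the next region in time, if there is one and it satisfies the invariant;
- $\mathit{tick}$ resets $h$, provided $h\ge1$;
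- $\mathit{zero}$ resets $z$.

The last three have empty $a$ and $b$. An abstraction of the TMAS graph induces one of the region system. Its abstract graph is the region graph of $M^{\mathcal A}$ with the two extra clocks.

**Lemma 2.4.** From a TACTL formula $\varphi$ one can compute, in polynomial time and with shared subformulas, a fixpoint formula $\psi$ with the following properties.

1. $M\not\models\varphi$ iff the initial state of the region system satisfies $\psi$.
2. For every $\mathcal A$, $M^{\mathcal A}\not\models\varphi$ iff the initial node of the abstract graph satisfies $\psi$.
3. When closed subformulas are treated as constants, fixpoints are nested to depth at most two.

*Proof.* This is the region labelling of [2], with fairness expressed as in [14]. Both models are timed automata over the same clocks, so one argument covers both.

Region equivalence is a time-abstract bisimulation. Hence paths correspond to sequences of $\mathit{act}$, $\mathit{succ}$ and $\mathit{tick}$ moves that contain infinitely many $\mathit{act}$ and infinitely many $\mathit{tick}$ moves. Each node of such a sequence covers an interval of positions. Call a region *thin* if every positive delay leaves it. The interval has a least position unless the node is entered by $\mathit{succ}$ and is not thin.

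Write $\Diamond\theta$ for $\langle\mathit{act}\rangle\theta\vee\langle\mathit{succ}\rangle\theta\vee\langle\mathit{tick}\rangle\theta$. The formula

$$\mathrm{Glob}(\theta)=\nu Y.\bigwedge_{\sigma\in\{\mathit{act},\mathit{tick}\}}\mu Z.\,\theta\wedge(\langle\sigma\rangle Y\vee\Diamond Z)$$

says that $\theta$ holds throughout some path.

Push the negation in $\neg\varphi$ to the atoms and translate inductively. Translated subformulas do not depend on $z$ or $h$. With $G=\theta_2\wedge(z\in I)\wedge\mathrm{Glob}(\top)$, translate $\mathsf E(\theta_1\mathsf U_I\theta_2)$ as

$$\langle\mathit{zero}\rangle\Big(G\vee\mu Z.\,\theta_1\wedge\big(G\vee\Diamond Z\vee\langle\mathit{act}\rangle G\vee\langle\mathit{succ}\rangle(G\wedge\mathit{thin})\big)\Big).$$

Indeed, the first $G$-node of a sequence is not entered by $\mathit{tick}$. The path satisfies the until formula exactly when this node exists, all earlier nodes satisfy $\theta_1$, and the node either has a least position or satisfies $\theta_1$.

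With $\theta=\theta_2\vee(z\notin I)$ and $G'=\theta_1\wedge\mathrm{Glob}(\top)$, translate $\mathsf E(\theta_1\mathsf R_I\theta_2)$ as

$$\langle\mathit{zero}\rangle\Big(\mathrm{Glob}(\theta)\vee\mu Z.\,\theta\wedge\big(G'\vee\Diamond Z\vee\langle\mathit{succ}\rangle(G'\wedge\neg\mathit{thin})\big)\Big).$$

Release requires $\theta$ at every position not strictly preceded by a $\theta_1$-position. If there is no $\theta_1$-node, this means everywhere. Otherwise it means at all nodes before the first $\theta_1$-node, and at that node too if it has a least position. ∎

**The zone system.** Suppose that there are no diagonal constraints and that the property is "no reachable state violates $p$", with $p$ propositional. We may then use locations paired with zones as control states. The $\mathit{act}$ moves are the usual zone successors with maximal-constant extrapolation, which are exact for reachability [4]. Distinct zones are distinct control states, even if one contains the other. The conclusions of Lemma 2.4 hold for this property with $\psi=\mu Y.\,\neg p\vee\langle\mathit{act}\rangle Y$.

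In both systems, control states have length $N^{O(1)}$, and their moves can be listed in time $N^{O(1)}$.

## 3 Describing Tables by Polynomials

We identify functions $\{0,1\}^V\to\mathbb F_2$ with multilinear polynomials. Let $\mathcal P_\delta(V)$ be the space of those of degree at most $\delta$. The first lemma is due to Frankl and Pach, Gurvits, and Smolensky; see [25].

**Lemma 3.1 (Interpolation).** If $\mathrm{vc}(T)\le k$, then every function $T\to\mathbb F_2$ is the restriction of a polynomial of degree at most $k$.

*Proof.* For each set $U$ of $k+1$ columns, some pattern $s$ is missing from $T|_U$. Then $\prod_{i\in U}(x_i+s_i+1)$ vanishes on $T$. So $\prod_{i\in U}x_i$ agrees on $T$ with a polynomial of lower degree. Repeated substitution eliminates all monomials of degree above $k$. ∎

**Definition 3.2.** A linear subspace $J\subseteq\mathcal P_\delta(Z)$ is *closed* if $p\in J$ and $\deg p<\delta$ imply $yp\in J$ for each variable $y\in Z$. We write $\mathrm{cl}(X)$ for the least closed space containing $X$. A closed space *entails* a table $T$ with columns $V\subseteq Z$ if it contains every polynomial of $\mathcal P_\delta(V)$ that vanishes on $T$.

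If $J$ is closed, $p\in J$ and $\deg p+\deg q\le\delta$, then $pq\in J$. The following facts are immediate.

- **(E1)** A space that entails $T$ entails its supersets and projections.
- **(E2)** Entailment of $T$ is preserved by enlarging a closed space and by intersecting closed spaces.
- **(E3)** A space entails an empty table iff it equals $\mathcal P_\delta(Z)$.

The next lemma is the reason why bounded degree suffices. Its bound does not depend on the number of columns.

**Lemma 3.3 (Join).** Let a closed space $J\subseteq\mathcal P_\delta(Z)$ entail tables $A$ and $B$. If $\mathrm{vc}(A)+\mathrm{vc}(B)<\delta$, then $J$ entails $A\bowtie B$.

*Proof.* Let $V,U$ be the columns of $A,B$, and let $k_1,k_2$ be their VC dimensions. Write $\equiv$ for congruence modulo $J$. We use the following rule and its counterpart for $B$.

> $(*)$ If polynomials $f,f'$ over $V$ agree on $A$, and $\max(\deg f,\deg f')+\deg g\le\delta$, then $fg\equiv f'g$.

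The rule holds because $f-f'\in J$ and $J$ is closed.

By Lemma 3.1, each row $r\in A$ has an indicator $\chi_r$ on $A$ of degree at most $k_1$. Likewise each $s\in B$ has an indicator $\chi'_s$ on $B$ of degree at most $k_2$.

Let $p\in\mathcal P_\delta(V\cup U)$ vanish on $A\bowtie B$. Write $p=\sum_if_ig_i$, where $f_i$ is a monomial over $V$, $g_i$ is a monomial over $U\setminus V$, and $\deg f_i+\deg g_i\le\delta$. Choose $f_i'$ over $V$ that agrees with $f_i$ on $A$ and has degree at most $\min(\deg f_i,k_1)$. Choose $g_i'$ over $U$ in the same way for $B$. Four applications of $(*)$ give

$$f_ig_i\equiv f_i'g_i'\equiv\Big(\sum_{r\in A}f_i(r)\chi_r\Big)\Big(\sum_{s\in B}g_i(s)\chi'_s\Big).$$

Hence $p\equiv\sum_{r,s}\lambda_{rs}\chi_r\chi'_s$, where $\lambda_{rs}=\sum_if_i(r)g_i(s)$.

If $r$ and $s$ are compatible, then $\lambda_{rs}=p(r\cup s)=0$. Otherwise they differ on a common column $y$. Since $k_1+k_2+1\le\delta$, rule $(*)$ gives

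$$r(y)\chi_r\chi'_s\equiv y\,\chi_r\chi'_s\equiv s(y)\chi_r\chi'_s,$$

so $\chi_r\chi'_s\equiv0$. Thus $p\in J$. ∎

We also need tables whose columns are functions of the bits. Let $\mathcal P_d$ denote the polynomials of degree at most $d$ in the $n$ state bits. Let $f=(f_y)_{y\in Z}$ be a list of polynomials of degree at most $t$, with $t\delta\le d$. For a closed $J\subseteq\mathcal P_d$, put

$$J^f=\{q\in\mathcal P_\delta(Z): q(f)\in J\}.$$

This space is closed. Indeed, if $q\in J^f$ and $\deg q<\delta$, then $\deg q(f)\le t(\delta-1)$, so $f_y\,q(f)\in J$.

We say that $J$ *entails $T$ on $f$* if $J^f$ entails $T$. Appending further functions to $f$ does not affect this property. Lemma 3.3 and (E1)–(E3) apply to $J^f$.

## 4 Verification without Advice

### 4.1 Definition

Fix a degree $d\ge1$. A closed space in $\mathcal P_d$ stands for its set of common zeros. Larger spaces thus describe fewer states, and $\mathcal P_d$ describes none.

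For partial assignments $a$ and $b$, let $[a]=\{x_i+a(i):i\in\operatorname{dom}a\}$ and $p^b(x)=p(x[b])$. For a move $e=(c,\sigma,a,b,c')$, define

$$\mathrm{post}_e(J)=\{p\in\mathcal P_d:\ p^b\in\mathrm{cl}(J\cup[a])\},$$

$$\mathrm{pre}_e(J)=\mathrm{cl}\big([a]\cup\{p^b:p\in J\}\big).$$

The space $\mathrm{post}_e(J)$ is closed, because substitution does not increase degree and $(x_ip)^b$ is $0$, $p^b$ or $x_ip^b$.

**Algorithm 1 (Polynomial local domains).**

1. Set $H_{c_0}:=\mathrm{cl}([x_0])$. Every other $H_c$ is implicitly $\mathcal P_d$.
2. While some move $e$ from $c$ to $c'$ has $H_c\ne\mathcal P_d$ and $H_{c'}\not\subseteq\mathrm{post}_e(H_c)$, set $H_{c'}:=H_{c'}\cap\mathrm{post}_e(H_c)$.

Only the control states in $C^*=\{c:H_c\ne\mathcal P_d\}$ are stored.

Next, consider families $J=(J_c)$ of closed spaces with $J_c\supseteq H_c$, ordered by reverse inclusion. They form a finite lattice. Its least element is the constant family $\mathcal P_d$, and its greatest is $H$.

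**Algorithm 2 (Evaluation).** Evaluate $\psi$ in this lattice by the following monotone rules.

| Formula | Value at $c$ |
|---|---|
| $\Gamma$ | $H_c$ if $c\in\Gamma$, and $\mathcal P_d$ otherwise |
| $x_i=v$ | $\mathrm{cl}(H_c\cup\{x_i+v\})$ |
| $\psi_1\wedge\psi_2$ | $\mathrm{cl}([\![\psi_1]\!]_c\cup[\![\psi_2]\!]_c)$ |
| $\psi_1\vee\psi_2$ | $[\![\psi_1]\!]_c\cap[\![\psi_2]\!]_c$ |
| $\langle\sigma\rangle\psi_1$ | $\bigcap_{e=(c,\sigma,a,b,c')}\mathrm{cl}\big(H_c\cup\mathrm{pre}_e([\![\psi_1]\!]_{c'})\big)$ |

An empty intersection is $\mathcal P_d$. Compute $\mu$ and $\nu$ by iteration from the least and greatest element, and evaluate each closed subformula once. The run *refutes* $\psi$ if some $p\in[\![\psi]\!]_{c_0}$ has $p(x_0)=1$.

**Algorithm 3 (Model checking).** Obtain $\psi$ from Section 2.3. Interleave the runs of Algorithms 1 and 2 for $d=1,\ldots,n+1$, one step of each in turn. Answer "true" as soon as a run refutes $\psi$. Answer "false" if the run with $d=n+1$ ends without doing so.

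**Cost of one run.** Let $\Delta=\dim\mathcal P_d\le(n+1)^d$. To compute a closure, repeatedly multiply a basis of $J\cap\mathcal P_{d-1}$ by the variables and add the products to $J$. This stabilises within $\Delta$ rounds. All other operations are Gaussian elimination.

Algorithm 1 makes at most $|C^*|\Delta$ updates, and the lattice of Algorithm 2 has height at most $|C^*|\Delta$. Since fixpoints are nested to depth at most two, a run takes time

$$(N\,|C^*|\,\Delta)^{O(1)}.\tag{1}$$

### 4.2 Correctness

**Theorem 4.1.** Algorithm 3 decides $M\models\varphi$ for TMAS graphs in ground form and TACTL formulas. Suppose that some conclusive abstraction has size $S$ on the region system. Then the algorithm stops within

- **(a)** $(NS)^{O(1)}n^{O(k)}$ steps, and hence $N^{O(\log S)}$ steps, if this is a removal abstraction of width $k$;
- **(b)** $N^{O(\log^2S)}$ steps in any case.

For graphs without diagonal constraints, the same holds for the property "no reachable state violates $p$", with size and width measured on the zone system.

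We first prove soundness.

**Lemma 4.2.** If a run of any degree refutes $\psi$, then $(c_0,x_0)$ does not satisfy $\psi$.

*Proof.* Closure does not change the set of common zeros. So if $J$ vanishes at $x$ and $x\models a$, then $\mathrm{post}_e(J)$ vanishes at $x[b]$. By induction along executions, the final $H_c$ vanishes at $x$ for every reachable $(c,x)$.

Say that a family $J$ *covers* a set $F$ of reachable states if $J_c$ vanishes at $x$ for all $(c,x)\in F$. The least family covers $\varnothing$, and the greatest covers all reachable states.

Each rule of Algorithm 2 turns families covering its arguments into a family covering its result. For the diamond rule, note that $\mathrm{pre}_e(J)$ vanishes at $x$ whenever $x\models a$ and $J$ vanishes at $x[b]$. For a fixpoint, each iterate covers the corresponding concrete iterate, and both sequences stabilise. Hence $[\![\psi]\!]$ covers the reachable states that satisfy $\psi$. ∎

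Now fix an abstraction of size $S$. It is used only in the analysis. We choose parameters $k$ and $t$ as follows.

- For a removal abstraction, let $k$ be its width and let $t=1$.
- Otherwise, let $k=t=\lfloor\log_2S\rfloor$. By Lemma 3.1, replace each observable at $c$ that is not a bit by a polynomial of degree at most $k$, over the same block $B_j$, that agrees with it on $D_{c,j}$. The abstract graph is unchanged, because $\alpha_c$ is only applied to points of $D_c$.

In both cases, observables have degree at most $t$, and all $R_c$ and $D_{c,j}$ have VC dimension at most $k$. Put

$$\delta=3k+1,\qquad d=t\delta.$$

Call a closed space $J\subseteq\mathcal P_d$ *adequate for $c$* if

1. it entails each $D_{c,j}$, as a table on bits and at the full degree $d$; and
2. it entails $R_c$ on $\alpha_c$.

We shall use that $\mathrm{cl}([a])$ entails the one-row table $\{a\}$. To see this, expand a polynomial vanishing at $a$ in the terms $x_i+a(i)$. The expansion has no constant term.

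The central step is that an adequate space also entails the abstract transitions leaving $c$.

**Lemma 4.3 (Transitions).** Let $e=(c,\sigma,a,b,c')$, let $J$ be adequate for $c$, and let $K=\mathrm{cl}(J\cup[a])$. Write $\beta(x)=\alpha_{c'}(x[b])$. Then $K$ entails each table $E_j$ of rows of $D_{c,j}$ compatible with $a$. It also entails, on $(\alpha_c,\beta)$, the table

$$T_e=\{(\alpha_c(x),\beta(x)):\ x\in D_c,\ x\models a,\ \alpha_c(x)\in R_c\}.$$

*Proof.* The table $E_j$ is the join of $D_{c,j}$ with a one-row table, so Lemma 3.3 gives the first claim.

Treat $\alpha_c$ and $\beta$ as disjoint lists of *source* and *target* columns. Each column is a function of one block and has degree at most $t$. Assign it to that block, assigning constants arbitrarily. Let $L_j$ be the table of values that the columns of block $j$ take on $E_j$.

Suppose that a polynomial of degree at most $\delta$ vanishes on $L_j$. Substituting the columns into it gives a polynomial over $B_j$ of degree at most $d$ that vanishes on $E_j$. So $K$ entails $L_j$.

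Moreover, $\mathrm{vc}(L_j)\le k$. For a removal abstraction, each column of $L_j$ is constant or copies a column of $E_j$. In the general case, $|L_j|\le S$.

The points $x\in D_c$ with $x\models a$ form the product of the $E_j$. Therefore

$$T_e=R_c\bowtie L_1\bowtie\cdots\bowtie L_m,$$

where the $L_j$ have pairwise disjoint columns. We evaluate this join in two passes, so that all intermediate tables have small VC dimension.

First, let $A_0=R_c$, and let $A_j$ be the projection of $A_{j-1}\bowtie L_j$ on the source columns. Each $A_j$ is a subset of $R_c$. By Lemma 3.3 and (E1), $K$ entails every $A_j$. The last table $A_m$ consists of the rows of $R_c$ that are compatible with some row of each $L_j$.

Second, let $F_0=A_m$ and $F_j=F_{j-1}\bowtie L_j$. Every row of $F_j$ extends through the remaining tables, because its source part lies in $A_m$ and their columns are disjoint. Hence $F_j$ is a projection of $T_e$.

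Successors of reachable nodes are reachable, so $T_e\subseteq R_c\times R_{c'}$. It follows that $\mathrm{vc}(F_j)\le2k$. Since $2k+k<\delta$, Lemma 3.3 applies at each step, and $K$ entails $F_m=T_e$. ∎

**Lemma 4.4.** Throughout Algorithm 1 at degree $d$, every $H_c$ is adequate for $c$. In particular, $|C^*|\le S$.

*Proof.* The space $\mathcal P_d$ is adequate for every control state. The space $\mathrm{cl}([x_0])$ contains all polynomials of $\mathcal P_d$ that vanish at $x_0$, so it is adequate for $c_0$. By (E2), it remains to show that $\mathrm{post}_e(J)$ is adequate for $c'$ when $J$ is adequate for $c$. We use the notation of Lemma 4.3.

If some $E_j$ is empty, then $K=\mathcal P_d$, and so $\mathrm{post}_e(J)=\mathcal P_d$. Otherwise, inductiveness implies that overwriting any row of $E_j$ by $b$ gives a row of $D_{c',j}$. Thus, if $p\in\mathcal P_d(B_j)$ vanishes on $D_{c',j}$, then $p^b$ vanishes on $E_j$ and lies in $K$. This proves condition 1.

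For condition 2, let $q$ have degree at most $\delta$ and vanish on $R_{c'}$. Read on the target columns, it vanishes on $T_e$. Hence $q(\alpha_{c'})^b=q(\beta)\in K$, as required.

Finally, if $R_c=\varnothing$, then adequacy gives $1\in H_c$, so $c\notin C^*$. ∎

**Lemma 4.5.** If the initial node of the abstract graph does not satisfy $\psi$, then the run of degree $d$ refutes $\psi$.

*Proof.* For a set $A$ of abstract nodes, let $A_c\subseteq R_c$ be its table at $c$. Say that a family $J$ *entails* $A$ if each $J_c$ entails $A_c$ on $\alpha_c$. The least family entails $\varnothing$. By Lemma 4.4, the greatest entails the set of all nodes.

We check that each rule of Algorithm 2 turns families entailing its arguments into a family entailing its result in the abstract graph.

- For $\Gamma$, this follows from the two observations just made.
- The bit of a literal is an observable, so we join $R_c$ with a one-row table.
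- For a conjunction, we join two subsets of $R_c$.
- For a disjunction, both spaces entail the union by (E1). So does their intersection, by (E2).
- For a diamond, let $J$ entail $A$ and consider one move $e$ from $c$ to $c'$. The space $\mathrm{cl}(H_c\cup\mathrm{pre}_e(J_{c'}))$ contains $[a]$, so it entails $T_e$ by Lemma 4.3. Since $q(\alpha_{c'})^b=q(\beta)$, it also entails $A_{c'}$ on the target columns. These two tables have VC dimensions at most $2k$ and $k$. By Lemma 3.3 and (E1), the space entails the rows of $R_c$ that have an $e$-successor in $A$. Different moves combine as in a disjunction.

For a fixpoint, each iterate entails the corresponding abstract iterate, and both sequences stabilise. Hence $[\![\psi]\!]$ entails the set $A$ of nodes that satisfy $\psi$.

Let $r_0=\alpha_{c_0}(x_0)$, and let $q$ be its indicator on $R_{c_0}$, of degree at most $k$. By assumption, $q$ vanishes on $A_{c_0}$. So $q(\alpha_{c_0})$ lies in $[\![\psi]\!]_{c_0}$ and takes the value $1$ at $x_0$. ∎

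*Proof of Theorem 4.1.* By Lemmas 2.4 and 4.2, every answer "true" is correct.

All runs with $d\ge n+1$ coincide, since every polynomial in the state bits has degree at most $n$. Consider the abstraction with singleton blocks and full domains that observes all bits. It has width at most $n$, and its abstract model is $M$. By Lemma 4.5, the run with $d=n+1$ refutes $\psi$ whenever $M\models\varphi$. So every answer "false" is correct as well.

Now take a conclusive abstraction of size $S$, with its degree $d=t(3k+1)$. By Lemmas 4.4 and 4.5, the run of degree $\min(d,n+1)$ stores at most $S$ control states and refutes $\psi$. By (1), it takes time $(NS)^{O(1)}n^{O(d)}$. Interleaving adds a factor of $O(n)$. We have $d=3k+1$ in case (a) and $d=O(\log^2S)$ in case (b). The argument for the zone system is the same. ∎

Lemmas 4.2–4.5 hold for every control system. They therefore also cover local domains and observables that depend on the zone or region, a refinement that [20] proposes for future work.

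## 5 Lower Bounds

### 5.1 The Exponents Are Optimal

In the *advice problem*, the input is a TMAS graph in ground form, a formula $\varphi$ and a number $S$. An algorithm must accept if there is a conclusive abstraction of size at most $S$, and must reject if $M\not\models\varphi$. It need not output an abstraction.

The Exponential Time Hypothesis (ETH) [17] states that, for some $c>0$, satisfiability of 3-CNF formulas $F$ with $v$ variables cannot be decided in time $2^{cv}|F|^{O(1)}$.

**Theorem 5.1.** Assume ETH, and let $f$ be any function.

- **(a)** For removal abstractions, the advice problem cannot be solved in time $f(S)N^{o(\log S)}$. If a width bound $k$ is also given, it cannot be solved in time $f(k)(NS)^{o(k)}$.
- **(b)** For general abstractions, it cannot be solved in time $f(S)N^{o(\log^2S)}$.

This holds for one agent without clocks and $\varphi=\mathsf{AG}\neg\mathit{bad}$.

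*Proof.* We build a counter that enumerates assignments and gets stuck at the first satisfying one. The grouping of variables is a standard device [5].

Fix constants $k$ and $g$. Pad the variables of $F$ and split them into $kg$ groups of size $\lceil v/(kg)\rceil$. With $q=2^{\lceil v/(kg)\rceil}$, an assignment becomes a tuple of digits $u\in\{0,\ldots,q-1\}^{kg}$.

Encode digit $i$ by bits $y_{i,0},\ldots,y_{i,q}$, where $y_{i,s}=1$ iff $u_i\ge s$. Then "$u_i=s$" is a partial assignment to all bits of that digit. The agent starts at location $\mathit{test}$ with $u=0$. It has an idle loop at every location, and the following edges.

- From $\mathit{test}$ to $\mathit{step}$, there is an edge for each clause and each falsifying choice of values for its at most three digits. It is guarded by those values.
- From $\mathit{step}$ to $\mathit{test}$, there is an edge for each $i$ and each $s<q-1$. It requires $u_i=s$ and all later digits equal to $q-1$. It sets $u_i$ to $s+1$ and the later digits to $0$.
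- From $\mathit{step}$ to $\mathit{bad}$, there is an edge that requires all digits to equal $q-1$.

The location $\mathit{bad}$ is reachable iff $F$ is unsatisfiable. The input length is $N\le(qkg|F|)^{O(1)}$, with an absolute constant in the exponent.

Suppose that $w$ satisfies $F$. *Mark* the bits $y_{i,w_i}$ and $y_{i,w_i+1}$. Together they tell whether $u_i$ is below, equal to or above $w_i$.

Split the digits into $k$ consecutive segments of length $g$. The marked bits of a segment form one block. Its domain consists of the at most $3^g$ patterns realised by digit values. Every other bit is a block with full domain. These domains are inductive, since updates write whole digits.

For each segment, observe whether it is lexicographically at least the corresponding segment of $w$, and whether it is greater. For $g=1$, these observables are just the marked bits.

Every abstract transition is the image of a transition between correctly encoded counter values. Indeed, let $x$ lie in the domain and satisfy a guard. The digits mentioned by the guard are correctly encoded. Replace each other digit by a correctly encoded one with the same marked bits. This changes no observable, before or after the edge.

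The observables determine the lexicographic comparison of $u$ with $w$. Transitions between counter values preserve the assertion "$u\le w$ at $\mathit{test}$, and $u<w$ at $\mathit{step}$". This assertion disables the edge to $\mathit{bad}$, so the abstraction is conclusive. The two auxiliary clocks contribute a constant number of regions, so its size is $O(\max(3^k,3^g))$.

Take $g=1$ for (a), which gives a removal abstraction of width at most $2k$. Take $g=k$ for (b). In both cases we may use $S=O(3^k)$.

Each excluded algorithm would run in time $O_k(N^{\epsilon_kkg})$ on these instances, where $\epsilon_k\to0$. It would decide $F$ in time $2^{O(\epsilon_kv)}|F|^{O_k(1)}$. For a large enough constant $k$, this contradicts ETH. ∎

The same construction explains why the size must count the domain tables. Take $k=1$ and $g=v$. Then $N$ is polynomial in $|F|$, and the abstract graph has constantly many nodes. If domain tables were free, the advice problem with merges would thus be NP-hard for constant $S$.

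### 5.2 Selecting the Variables Is Hard

We now consider the task that [20] assigns to the expert. A *selection* gives each location $l$ a set $V_l$ of retained bits, which includes the bits of $\varphi$. When its model takes an edge from $l$, the retained bits have their current values. The removed bits receive any values that they jointly have in some reachable concrete state at $l$.

Thus a selection may use arbitrary scopes, and the *exact* local domain of the removed bits is supplied for free. Coarser domains only add transitions, so the lower bound below applies to them too.

We use the following theorem of [12], as stated in [13, Theorem 1.5]. For every $\varepsilon>0$, each NP language has a probabilistically checkable proof system with these parameters on inputs of length $\ell$:

- $O(\log\ell)$ random bits and $q=O(1/\varepsilon)$ queries;
- perfect completeness and soundness error $\eta=2^{-(\log\ell)^{1-\varepsilon}}$;
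- an alphabet $\Sigma$ of size polynomial in $1/\eta$.

Our use of it resembles the hardness proof for minimum proof length in [1].

**Theorem 5.2.** Fix $0<\varepsilon<1$. For one agent without clocks and a formula $\mathsf{AG}p$ with $p$ propositional, it is NP-hard to distinguish the following cases.

1. Some fixed set of retained bits gives a conclusive model with at most four reachable states per location, even when the removed bits are unconstrained.
2. Every conclusive selection has more than $2^{2^{(\log N)^{1-\varepsilon}}}$ reachable states.

In case 1, Algorithm 3 proves the formula in polynomial time. Yet, unless P = NP, no polynomial-time algorithm finds a conclusive selection within the bound of case 2 on all inputs of case 1.

*Proof.* Apply the PCP theorem to SAT with parameter $\varepsilon/2$. We obtain proof positions $1,\ldots,L$ and polynomially many tests. Each test has a polynomial-size list of *accepting views*, which assign symbols to its queried positions.

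The agent has a bit $s$, and bits $y_{i,\gamma},z_{i,\gamma}$ for each position $i$ and each $\gamma\in\Sigma$. All bits are initially $0$. Every location has an idle loop. The other edges are as follows.

- Two edges lead from the initial location to $l_1$. One does nothing. The other sets $s$ and all $y$-bits to $1$.
- At $l_i$, for $i\le L$ and each $\gamma$, a loop flips both $y_{i,\gamma}$ and $z_{i,\gamma}$. An edge to $l_{i+1}$ requires $z_{i,\gamma}=0$ for all $\gamma$.
- For each test, an unguarded edge leads from $l_{L+1}$ into a chain that ends at $\mathit{end}$. The chain has one stage per accepting view. A stage consists of parallel edges guarded by $y_{i,\gamma}=1$, one for each pair $(i,\gamma)$ in the view.

The formula is $\mathsf{AG}(\mathit{end}\to s)$.

*Satisfiable inputs.* Let $\pi$ be a proof that passes every test. Retain $s$ and the bits $y_{i,\pi(i)},z_{i,\pi(i)}$. In the abstract model, $y_{i,\pi(i)}=s+z_{i,\pi(i)}$ always holds, and $z_{i,\pi(i)}=0$ outside $l_i$. So there are at most four states per location. When $s=0$, each chain is blocked at the stage of the view given by $\pi$.

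This is case 1. The abstraction has size $O(N)$ and width at most $2$, so Theorem 4.1(a) gives polynomial time.

*Lists from a selection.* Take any conclusive selection, and put

$$\Lambda_i=\{\gamma:y_{i,\gamma}\in V_{l_i}\},\qquad\lambda=\max_i|\Lambda_i|.$$

At $l_i$, all values of the bits $y_{i,\gamma}$ are concretely reachable. Hence the selection has at least $2^\lambda$ reachable states.

We claim that each test has an accepting view whose symbols all lie in the corresponding lists. Let $x^*$ have $s=1$, all $y$-bits $1$ and all $z$-bits $0$. It is reachable at every non-initial location.

In the abstract model, take the initial edge that does nothing and proceed to $l_{L+1}$ without loops. From $l_1$ on, give the removed bits their values in $x^*$. All $z$-bits read $0$, and the retained bit $s$ stays $0$. Each $y_{i,\gamma}$ with $\gamma\notin\Lambda_i$ reads $1$ on the edge leaving $l_i$ and on all later edges. If some test contradicted the claim, we could pass every stage of its chain and reach $\mathit{end}$ with $s=0$. This proves the claim.

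*Unsatisfiable inputs.* Choose each proof symbol independently and uniformly from its list, or arbitrarily if the list is empty. By the claim, each test accepts with probability at least $\lambda^{-q}$. Soundness therefore gives $\lambda\ge\eta^{-1/q}$. Since $N=\ell^{O(1)}$, this exceeds $2^{(\log N)^{1-\varepsilon}}$ for large $\ell$. This is case 2.

Finally, suppose that an algorithm finds selections as in the last sentence of the theorem. Run it for its polynomial time bound and compute the lists $\Lambda_i$ from its output. Check that $\lambda<\eta^{-1/q}$ and that every test has an accepting view within the lists. This polynomial-time check succeeds exactly on satisfiable inputs. ∎

## 6 Conclusions

We have measured the worst-case value of expert advice in variable abstraction. For inputs in ground form, a TACTL property proved by an unknown abstraction of size $S$ can be proved without advice in time $N^{O(\log S)}$, or $N^{O(\log^2S)}$ if merges are allowed. Under ETH, neither exponent can be improved beyond a constant factor. For removal, the relevant notion of independence is VC dimension, and bounded dimension gives time polynomial in $N$ and $S$. Selecting good variables remains NP-hard even in that case, so it is easier to match the expert's result than to reproduce the expert's choice.

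The results are theoretical. We have not implemented the algorithm, and dense linear algebra in degree $3k+1$ will be costly even for small $k$. Sparse representations are a natural next step. Two questions remain open: whether similar bounds hold against abstractions that also remove clocks, and whether the number of zones in the bound can be replaced by the number left after inclusion checking.
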